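\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{setting}{Setting}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\ptr}{ptr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\hat\Theta}
\newcommand{\Qoff}{Q_{\mathrm{off}}}
\newcommand{\Qon}{Q_{\mathrm{on}}}

\title{The Exact Error of the Pseudo-NTK Approximation\\ to the Empirical Neural Tangent Kernel}
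\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-NTK (pNTK) replaces the matrix-valued empirical neural tangent kernel (eNTK) of a network with $O$ outputs by a scalar kernel. Its relative error at initialization is known to be $\bigO(n^{-1/2})$ in the width $n$ when everything else is fixed. We determine the error itself. For ReLU networks with many outputs and depth $L=o(n)$, on a dataset of any size, it is asymptotic to $\sqrt{O\Gamma/(O\Gamma+n)}$. Here $\Gamma$ is an explicit quantity of order $L$, and $\Gamma\sim 2L/3$ for deep networks on any fixed dataset. No scalar kernel does better to leading order. For any architecture with a Gaussian last layer, we also compare the two kernels in the positive semidefinite order, which controls every eigenvalue and the predictions of kernel regression. Finally, we show that throughout cross-entropy training the pNTK is exactly that of the current network with a random last layer. At minimizers with weight decay, its error does not vanish with width.
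\end{abstract}

\section{Introduction}

Much of what can be proved about wide neural networks comes from comparing them with kernel methods \citep{jacot,lee}. For a given finite network $f_\theta:\R^D\to\R^O$, the relevant kernel is the empirical neural tangent kernel (eNTK),
\begin{equation}
\Theta(x,x')=J_\theta f_\theta(x)\,J_\theta f_\theta(x')^\top\in\R^{O\times O},
\end{equation}
where $J_\theta$ is the Jacobian with respect to the parameters. It has been used to predict generalization \citep{wei} and to attribute predictions to training examples \citep{engel}.

On $N$ inputs the eNTK has $N^2O^2$ entries, so applications usually substitute a scalar kernel. \citet{mbs} justified one substitute, the ``sum of logits'' or pseudo-NTK (pNTK) $\hT$. Their main theorem concerns a fully-connected ReLU network of width $n$ at initialization and one fixed pair of inputs. It states that $\hT\,I_O$ has relative Frobenius error $\bigO(n^{-1/2})$, with unspecified dependence on the depth, the number of outputs and the inputs.

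That dependence matters, because the savings are largest when $O$ is large. It is also natural to ask whether a different scalar kernel would do better, and what happens for other architectures or after training. This paper addresses these questions.
\begin{itemize}
\item We find the relative error up to a factor $1+o(1)$, on arbitrary datasets and for any ratio $O/n$, and show that no scalar kernel improves on it (Theorem~\ref{thm:law}). Matching finite-size bounds show that, among networks of depth $L=o(n)$, the error vanishes exactly when $n\gg OL$ (Theorem~\ref{thm:finite}).
\item For any architecture with a Gaussian last layer, we bound $\Theta$ above and below in the positive semidefinite order (Theorem~\ref{thm:loewner}). This covers the smallest eigenvalue and the condition number, whose convergence \citet{mbs} observed but did not prove.
\item We identify what the pNTK approximates during cross-entropy training, and prove that convergence to the eNTK fails at minimizers with weight decay (Theorem~\ref{thm:train}).
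\end{itemize}

\textbf{The infinite-width kernel.} One way to compare $\Theta$ with $\hT$ is to show that both are near a common deterministic limit. That route gives neither a lower bound nor the constant, and it is unavailable for a trained network. We condition on all layers but the last instead.

\section{Related Work}

\citet{wei} observed that the eNTK, averaged over a random last layer, is a scalar kernel times the identity. \citet{mbs} bounded the fluctuation with the Hanson--Wright inequality, and we start from their decomposition \eqref{eq:head}. \citet{engel} study a costlier scalar kernel built from the trace of each block. We are not aware of an earlier lower bound that applies to all scalar approximations.

The closest upper bounds concern concentration around the infinite-width kernel. For one output, \citet{bgw} obtain relative error $\sqrt{L/n}$ up to logarithms. We use their ideas of martingales over layers and of the contraction of angles with depth. \citet{terjek} treat several outputs. When layer $l$ has width $l^2m$, they bound the operator-norm error by $\sqrt O\,L/\sqrt m$ up to logarithms, for a kernel of size $L$. Our Lemma~\ref{lem:head} is essentially their read-out estimate. These works suggest the order of our upper bound. Our version has no logarithm of the depth, width or sample size.

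Variances of the eNTK were computed by \citet{hn} and \citet{sk}. \citet{ryh} derive layerwise recursions for the $1/n$ term of the variance, including entries between different outputs. The main term in our Lemma~\ref{lem:frob} corresponds to one of their recursions. We add a remainder bound that is uniform over inputs and over $L=o(n)$, and we show that the formula describes a single draw of the network.

Our spectral comparison uses decoupling and iterated matrix Khintchine inequalities, a general method developed by \citet{hp} and \citet{blnv}. On training, \citet{shan} observed that the eNTK specializes to classes, and \citet{yu} showed that under cross-entropy it can diverge from the infinite-width kernel. Our argument uses two known symmetries: shift invariance of the softmax \citep{kunin} and rescaling invariance of ReLU units \citep{du}.

\section{Pseudo-NTK and the Backbone Kernel}\label{sec:def}

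For a fixed unit vector $v\in\R^O$, the pNTK is
\[
\hT(x,x')=v^\top\Theta(x,x')\,v .
\]
The sum of logits is $v=\mathbf 1/\sqrt O$, and a single logit is $v=e_1$. Section~\ref{sec:quality} holds for every $v$. We always assume $O\ge2$.

Write $f(x)=Wg(x)$, and call $g:\R^D\to\R^n$ the \emph{backbone} and $W$ the \emph{head}. The head is \emph{Gaussian} if $W=\sqrt\nu\,Z$, where $Z$ has i.i.d.\ standard normal entries and is independent of the backbone. Let $\Theta_g$ be the eNTK of $g$, and put
\[
A(x,x')=\nu\,\Theta_g(x,x'),\qquad S(x,x')=g(x)^\top g(x'),\qquad K=\tr A+S .
\]
By the chain rule,
\begin{equation}\label{eq:head}
\Theta=ZAZ^\top+S\,I_O,\qquad \E_Z\Theta=K\,I_O .
\end{equation}

The size of the error can be anticipated from \eqref{eq:head}. A block of $\Theta$ has $O$ diagonal entries near $K$, and $O(O-1)$ off-diagonal entries of variance $\|A\|_F^2$. A scalar kernel misses all the off-diagonal entries, so its error is governed by $O\|A\|_F^2/K^2$. The ratio $K^2/\|A\|_F^2$ acts as an effective rank of the backbone kernel. For a ReLU network it turns out to be of order $n/L$.

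Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_*$ is the nuclear norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Accuracy of the Pseudo-NTK}\label{sec:quality}

\begin{setting}[ReLU network]\label{set:relu}
Let $h_0=x$, $h_l=\phi(W_lh_{l-1})$ for $1\le l\le L$, and $f=W_{L+1}h_L$. Here $\phi$ is the ReLU, with $\phi'(0)=0$. The weights are $W_l=\sqrt{2/n_{l-1}}\,Z_l\in\R^{n_l\times n_{l-1}}$, where the $Z_l$ are independent standard Gaussian matrices, $n_0=D$ and $n_{L+1}=O$. Unless stated otherwise, $n_1=\dots=n_L=n$.
\end{setting}

\textbf{Parameterization.} This is the fan-in parameterization of \citet{mbs}, who use variance $1/n_{l-1}$. Multiplying all weights by $t>0$ multiplies both kernels by $t^{2L}$, so the factor $2$ does not affect relative errors.

\subsection{The Frobenius Error Follows an Exact Law}

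Let $\cX,\cX'$ be finite deterministic lists of nonzero inputs, and evaluate all kernels on $\cX\times\cX'$. Lists of length one give the case treated by \citet{mbs}, and $\cX=\cX'$ gives the Gram matrix. Define
\[
\err=\frac{\|\Theta-\hT\otimes I_O\|_F}{\|\Theta\|_F},\qquad
\err_*=\min_M\frac{\|\Theta-M\|_F}{\|\Theta\|_F}\le\err ,
\]
where $M$ ranges over all matrices whose $O\times O$ blocks are diagonal. This class contains every scalar kernel and every choice of one kernel per class, even those chosen after seeing $\Theta$.

The data enter through one number. Let
\[
\Phi(\alpha)=\arccos\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}{\pi}
\]
be the usual ReLU angle map. For a pair of inputs at angle $\alpha^\circ_0$, set
\[
\alpha_l^\circ=\Phi(\alpha_{l-1}^\circ),\qquad \tau_l^\circ=1-\alpha_l^\circ/\pi,\qquad k_0=0,\qquad k_l=\tau^\circ_{l-1}k_{l-1}+\cos\alpha_l^\circ .
\]
Let $\av$ be the average over $(x,x')\in\cX\times\cX'$ with weights proportional to $\|x\|^2\|x'\|^2$, and define
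\begin{equation}\label{eq:gamma}
\Gamma=\frac{2\av\big(\sum_{l=1}^{L-1}\tau_l^\circ k_l^2\big)}{\av(k_L^2)} .
\end{equation}

\begin{theorem}[Exact error]\label{thm:law}
Consider Setting~\ref{set:relu} with $L\ge3$.
\begin{enumerate}
\item[(a)] Let $O\to\infty$, $L/n\to0$ and $D/(nL)\to0$, with the lists $\cX,\cX'$ varying arbitrarily. Then both $\err$ and $\err_*$ equal
\[
(1+o_P(1))\sqrt{\frac{O\Gamma}{O\Gamma+n}} .
\]
\item[(b)] For all lists, $cL\le\Gamma\le CL$. Suppose that $L\to\infty$ and that each pair in $\cX\times\cX'$ has angle either $0$ or at least $\vartheta$, where $L\vartheta\to\infty$. Then $\Gamma=(\tfrac23+o(1))L$.
\end{enumerate}
\end{theorem}

For a deep network on any fixed dataset, the error is therefore
\[
\err\approx\sqrt{\frac{2OL}{2OL+3n}} ,
\]
whatever the inputs are. Part (a) also allows fixed depth. For a single input, $\Gamma=(L-1)(2L-1)/(3L)$, and at $L=10$, $O=1000$, $n=4096$ the formula in (a) evaluates to $0.76$.

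The next theorem needs no limit, and covers small $O$.

\begin{theorem}[Finite-size bounds]\label{thm:finite}
Consider Setting~\ref{set:relu}, any lists $\cX,\cX'$, and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $L\ge2$ and $n\ge C\big(L(O+\log\frac2\delta)+D/L\big)$, then with probability at least $1-\delta$,
\[
\max\Big\{\err,\ \frac{\|\Theta-\hT\otimes I_O\|}{\|\Theta\|}\Big\}\le C\sqrt{\frac{L\,(O+\log\frac2\delta)}{n}} .
\]
\item[(b)] If $L\ge3$ and $n\ge C(L/\delta+D/L)$, then with probability at least $1-\delta$,
\[
\err\ge\err_*\ge c\,\delta^{5/2}\min\Big\{1,\sqrt{OL/n}\Big\} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Neither bound depends on the number of inputs, their norms or their separation. If $3\le L=o(n)$ and $D=o(nL)$, then $\err\to0$ in probability if and only if $OL/n\to0$. When the pNTK fails in this regime, so does every scalar kernel.
\end{remark}

For one input we can also treat arbitrary widths, in mean square.

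\begin{proposition}[Unequal widths]\label{prop:widths}
In Setting~\ref{set:relu} allow any $L\ge1$ and any widths. Put $\beta=\sum_{l=1}^L1/n_l$ and $\rho_l=(n_0+\dots+n_{l-1})/(n_0+\dots+n_L)$. For $x\ne0$ there is $B\in[1,e^{5\beta}]$ such that
\[
\frac{\E\|\Theta(x,x)-\hT(x,x)I_O\|_F^2}{\|\E\Theta(x,x)\|_F^2}=B\,\frac{2(O-1)(O+4)}{O}\sum_{l=1}^L\frac{\rho_l^2}{n_l}.
\]
\end{proposition}

\begin{remark}
A narrow early layer does little harm. Fix $D$, $O$ and $n_1$, and let $n_2=n_3=n\to\infty$ with $L=3$. The ratio above is $\bigO(1/n)$, although the eNTK does not concentrate around its mean: it vanishes with probability at least $2^{-n_1}$. With one hidden layer and fixed $D$ and $O$, the root mean square error has order $n^{-3/2}$.
\end{remark}

These three results are proved in Appendix~\ref{app:frob}.

\subsection{Every Eigenvalue Is Controlled, for Any Architecture}

A bound relative to $\|\Theta\|$ says little about small eigenvalues. The next theorem compares the kernels direction by direction. The backbone may be convolutional, attention-based or pre-trained.

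\begin{theorem}[Spectral comparison]\label{thm:loewner}
Let $g$ be any backbone with a Gaussian head, and evaluate the kernels on $\cX\times\cX$ for $\cX=(x_1,\dots,x_N)$. For $\delta\in(0,1)$ put
\[
s=\sum_{i=1}^N\|A(x_i,x_i)\|,\qquad \ell=\log\frac{4NnO}{\delta},\qquad \eta=C\,O\,s\,\ell^2 .
\]
With probability at least $1-\delta$ over the head, simultaneously for all $\eps\in(0,1]$,
\begin{equation}\label{eq:loewner}
(1-\eps)\,\hT\otimes I_O-\frac\eta\eps I\ \preceq\ \Theta\ \preceq\ (1+\eps)\,\hT\otimes I_O+\frac\eta\eps I .
\end{equation}
Under the hypotheses of Theorem~\ref{thm:finite}(a), we also have $\eta\le C\ell^2\,\frac{OL}{n}\,\lambda_{\max}(\hT)$ with probability at least $1-\delta$.
\end{theorem}

Thus, once a fixed multiplicative error is allowed, the additive error for ReLU networks decays like $1/n$, up to logarithms, rather than $n^{-1/2}$. More generally, suppose a backbone satisfies $\|\Theta_g(x_i,x_i)\|\le b\|g(x_i)\|^2$ for all $i$, and $\nu=2/n$. Then $s\le(2b/n)\tr\hT$, because $\hT(x,x)\ge\|g(x)\|^2$.

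\begin{corollary}\label{cor:eig}
Let $\lambda_j$ and $\hat\lambda_j$ be the ordered eigenvalues of $\Theta$ and $\hT\otimes I_O$. When \eqref{eq:loewner} holds for all $\eps\in(0,1]$,
\[
|\lambda_j-\hat\lambda_j|\le2\max\Big\{\sqrt{\eta\hat\lambda_j},\ \eta\Big\}\qquad\text{for every } j .
\]
\end{corollary}

For ReLU networks, let $\hat\kappa$ be the condition number of $\hT$. All eigenvalues, and the condition number, are then reproduced to relative error $C\ell\sqrt{OL\hat\kappa/n}$ whenever this quantity is small. Weyl's inequality applied to the operator-norm bound would give $\hat\kappa$ in place of $\sqrt{\hat\kappa}$.

\subsection{Kernel Regression with the Two Kernels}

Split $\cX$ into training inputs $\cD$ and test inputs. For a ridge $\lambda\ge0$ and targets $y\in\R^{|\cD|O}$, let
\[
\mu(x)=\Theta(x,\cD)\,(\Theta(\cD,\cD)+\lambda I)^{-1}y ,
\]
and define $\hat\mu$ in the same way from $\hT\otimes I_O$.

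\begin{corollary}\label{cor:krr}
Suppose \eqref{eq:loewner} holds for all $\eps\in(0,1]$, and that $\lambda_+=\lambda+\lambda_{\min}(\hT(\cD,\cD))>16\eta$. Then for every $y$ and every test input $x$ in $\cX$,
\[
\|\mu(x)-\hat\mu(x)\|^2\le8\eta\Big(1+\frac{\hT(x,x)}{\lambda_+}\Big)\,y^\top\big(\hT(\cD,\cD)\otimes I_O+\lambda I\big)^{-1}y .
\]
\end{corollary}

Since $y$ is arbitrary, it may be the labels minus the initial outputs, as in a linearized network. The right-hand side can be evaluated without forming the eNTK. Appendix~\ref{app:spec} proves Theorem~\ref{thm:loewner} and both corollaries.

\section{Application: Networks Trained with Cross-Entropy}

Training makes the head depend on the backbone, which appears to rule out the arguments above. However, cross-entropy ignores exactly the direction of the head that the sum of logits uses.

In this section $v=\mathbf 1/\sqrt O$. Consider SGD with momentum and weight decay,
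\[
m_{t+1}=b_tm_t+\nabla\mathcal L_t(\theta_t)+\gamma\theta_t,\qquad \theta_{t+1}=\theta_t-r_tm_{t+1},\qquad m_0=0 .
\]
The schedules $b_t,r_t$ are deterministic, and $\mathcal L_t$ is the cross-entropy on a minibatch. The initial head $W^{(0)}$ is Gaussian with variance $\nu$, and is independent of the initial backbone and the minibatches jointly. Let $a_t$ be the scalar solution of the same recursion with $\mathcal L_t=0$ and $a_0=1$. Without weight decay, $a_t=1$.

\begin{theorem}[Trained networks]\label{thm:train}
\leavevmode
\begin{enumerate}
\item[(a)] For any architecture and any step $t$, there is a Gaussian head $\widetilde W$ of variance $a_t^2\nu$, independent of the trained backbone $g_t$, such that the trained network and $\widetilde Wg_t$ have the same pNTK. Hence \eqref{eq:loewner} holds at step $t$, with probability at least $1-\delta$, between the trained pNTK and the eNTK of $\widetilde Wg_t$.
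\item[(b)] Take the architecture of Setting~\ref{set:relu}, with any depth and widths. At any local minimizer of the cross-entropy plus $\frac\gamma2\|\theta\|^2$, where $\gamma>0$, we have $\hT(x,x')=h_L(x)^\top h_L(x')$ for all inputs. Whenever $h_L(x)\ne0$,
\[
\frac{\|\Theta(x,x)-\hT(x,x)I_O\|_F}{\|\Theta(x,x)\|_F}\ge\frac1{O+1}.
\]
\end{enumerate}
\end{theorem}

Part (a) needs no small learning rate and no lazy regime. It says that the trained pNTK describes the learned representation under a random head. Part (b) shows that convergence to the true eNTK as the width grows cannot extend to these trained networks. The proof is in Appendix~\ref{app:train}.

\section{Discussion}

At initialization, the sum of logits is asymptotically as accurate as any scalar kernel in Frobenius norm, and its accuracy is determined by $OL/n$. When $OL$ is comparable to $n$, a better approximation must represent interactions between classes.

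Our exact law is for Gaussian, bias-free, fully-connected ReLU networks with $L=o(n)$. We have not treated depth proportional to width, or found the analogue of $\Gamma$ for other architectures. We also do not explain the observation of \citet{mbs} that the two regression predictors grow closer during training. Theorem~\ref{thm:train} suggests that an explanation should not rely on the two kernels being close.

\appendix

\section{Relative Error of Kernel Matrices}\label{app:frob}

We first treat the head for a fixed backbone. We then estimate $K$ and $\|A\|_F$ for one pair of inputs, and finally average over pairs. We write $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$, using the operator norm if $X$ is a matrix.

\subsection{Background on Concentration}

We use the following published results.
\begin{itemize}
\item \emph{Hanson--Wright} \citep[Theorem 6.2.1]{versh}. For a standard Gaussian vector $z$ and a square matrix $M$, we have $|z^\top Mz-\tr M|\le C(\sqrt t\,\|M\|_F+t\|M\|)$ with probability at least $1-2e^{-t}$. In particular $z^\top Mz-\tr M$ has $L^4$ norm at most $C\|M\|_F$. So does $z^\top Mz'$, for an independent copy $z'$.
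\item \emph{Anti-concentration} \citep[Theorem 8]{cw}. A nonzero polynomial $Q$ of degree at most $4$ in independent Gaussians satisfies $\Pr(|Q|\le t\|Q\|_{L^2})\le Ct^{1/4}$.
\item \emph{Gaussian matrices} \citep[Theorem 1.5]{tropp}. Let $X$ be a $d_1\times d_2$ matrix with centered, jointly Gaussian entries, and let $\sigma^2=\max\{\|\E XX^\top\|,\|\E X^\top X\|\}$. Then $\Pr(\|X\|\ge t)\le(d_1+d_2)e^{-t^2/2\sigma^2}$. Integrating gives
\begin{equation}\label{eq:nck}
\|X\|_{L^p}\le C\sqrt p\,\sigma\qquad\text{for }p\ge\max\{1,\log(d_1+d_2)\}.
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:mart}
Let $m_1,\dots,m_L$ be adapted to a filtration $(\cF_l)$. Suppose that, given $\cF_{l-1}$, $m_l$ is the mean of $n$ independent centered variables whose sub-exponential norms are at most a deterministic $B$. For $0<\eps\le1$, outside an event of probability $Ce^{-c\eps^2n/L}$,
\[
\max_{l\le L}\Big|\sum_{j\le l}m_j\Big|\le\eps B\qquad\text{and}\qquad\sum_{l\le L}m_l^2\le\eps B^2 .
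\]
\end{lemma}
\begin{proof}
Take $B=1$. We have $\E[e^{tm_l}\mid\cF_{l-1}]\le e^{Ct^2/n}$ for $|t|\le cn$ \citep[Proposition 2.7.1]{versh}. The first claim is Doob's inequality for $\exp(\pm t\sum_{j\le l}m_j)$, with $t$ a small multiple of $\eps n/L$.

The same estimate gives $\|m_l\|_{L^{2p}}\le C\sqrt{p/n}$ for $1\le p\le n$, so $\|\sum_l m_l^2\|_{L^p}\le CLp/n$. Apply Markov's inequality with $p$ a small multiple of $\eps n/L$. If this $p$ is below $1$, the probability bound is trivial.
\end{proof}

\subsection{The Read-Out Layer}

Fix a pair of inputs and a backbone, and put
\[
Y=\Theta-KI_O,\qquad F=\|A\|_F^2,\qquad \Qoff=\sum_{o\ne o'}\Theta_{oo'}^2,\qquad \Qon=\sum_o\Theta_{oo}^2 .
\]
Since $\Theta-\hT I_O=Y-(v^\top Yv)I_O$, we have $\|\Theta-\hT I_O\|\le2\|Y\|$.

\begin{lemma}\label{lem:head}
Over a Gaussian head, $\|Y\|_{L^p}\le C\big(\sqrt{O+p}\,\|A\|_F+(O+p)\|A\|\big)$ for $p\ge1$.
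\end{lemma}
\begin{proof}
For unit vectors $a,b$, the variable $a^\top Yb$ is a centered quadratic form in $Z$ with matrix $ab^\top\otimes A$. This matrix has the same operator and Frobenius norms as $A$. The norm $\|Y\|$ is at most twice the maximum of $|a^\top Yb|$ over two $\frac14$-nets of size at most $9^O$. Apply Hanson--Wright and a union bound, and integrate the tail.
\end{proof}

\begin{lemma}\label{lem:Q}
Over a Gaussian head, $\E_Z\Qoff=O(O-1)F$, and
\begin{gather*}
\E_Z|\Qoff-O^2F|\le CO^{3/2}F,\qquad \E_Z|\Qon-OK^2|\le CO\big(|K|\sqrt F+F\big),\\
\E_Z\big|\|\Theta-\hT I_O\|_F^2-\Qoff\big|\le COF .
\end{gather*}
\end{lemma}
\begin{proof}
Let $z_o$ be the rows of $Z$. The terms $(z_o^\top Az_{o'})^2$ of $\Qoff$ have mean $F$ and second moment at most $CF^2$. Two terms are independent unless they share an index, so $\Qoff$ has variance at most $CO^3F^2$.

Both $\Theta_{oo}-K$ and $\hT-K$ have second moment at most $CF$. This gives the bound on $\Qon$. It also gives the last bound, since $\|\Theta-\hT I_O\|_F^2-\Qoff=\sum_o(\Theta_{oo}-\hT)^2$.
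\end{proof}

\subsection{Growth of the Backbone Kernel}

Fix nonzero inputs $x,x'$ in Setting~\ref{set:relu}. Primes refer to $x'$. Let $\cF_l$ be generated by $Z_1,\dots,Z_l$. Let $A_l,S_l,K_l,F_l$ be the quantities above for the backbone $h_l$ with $\nu=2/n_l$. Thus $A_0=0$, $K_0=S_0=x^\top x'$ and $A_L=A$.

When working with layer $l$, write $z_a$ for the rows of $Z_l$, and put $d_a=1\{z_a^\top h_{l-1}>0\}$ and $\Lambda_l=\operatorname{diag}(d_a)$. The chain rule gives
\begin{equation}\label{eq:rec}
A_l=\frac2{n_l}\,\Lambda_l\big(Z_lA_{l-1}Z_l^\top+S_{l-1}I\big)\Lambda_l' .
\end{equation}
If $h_{l-1}\ne0$ and $G$ is an even function, the symmetry $z\mapsto-z$ gives
\begin{equation}\label{eq:sign}
\E[d_aG(z_a)\mid\cF_{l-1}]=\tfrac12\E[G(z_a)\mid\cF_{l-1}] .
\end{equation}
Let $\alpha_l$ be the angle between $h_l$ and $h'_l$, and let $\tau_l=1-\alpha_l/\pi$. If either vector vanishes, set $\alpha_l=0$. In that case $A_j=0$ and $S_j=0$ for all $j\ge l$, and the recursions below hold trivially.

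Until Appendix~\ref{app:assemble}, all widths equal $n$, and we assume
\[
n\ge32L,\qquad D\le nL,\qquad \|x\|^2=\|x'\|^2=D/n .
\]
The last condition is a normalization, since the kernels are positively homogeneous in each input. Put $p_0=\lfloor n/(8L)\rfloor\ge4$ and $U_l=\sqrt{K_l(x,x)K_l(x',x')}$. The matrix $A_l$ is a scaled product of two Jacobians, so
\begin{equation}\label{eq:cs}
|K_l|\le\|A_l\|_*+|S_l|\le U_l,\qquad \|A_l\|^2\le\|A_l(x,x)\|\,\|A_l(x',x')\|,\qquad F_l\le\|A_l\|\,U_l .
\end{equation}

\begin{lemma}\label{lem:mom}
For $0\le l\le L$ and $1\le p\le p_0$,
\[
\Big\|\max_{j\le L}U_j\Big\|_{L^p}\le CL,\qquad \|A_l\|_{L^p}\le\frac{CLl}n,\qquad \|F_l^{1/2}\|_{L^p}\le CL\sqrt{\frac Ln}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cs} it suffices to prove the first two bounds for $x=x'$ and $p=p_0$. Fix $l\ge1$, and let $q=\lfloor n/(8l)\rfloor\ge p_0$. Put $M_j=\Lambda_jW_j$ and $P_j=M_l\cdots M_{j+1}$, with $P_l=I$. Iterating \eqref{eq:rec} gives
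\begin{equation}\label{eq:unroll}
0\preceq A_l\preceq\frac2n\sum_{j=1}^lS_{j-1}P_jP_j^\top .
\end{equation}

Let $j\ge2$, and let $u$ be an $\cF_{j-1}$-measurable unit vector. Then $\chi=\|M_ju\|^2$ is the mean of the $n$ variables $2d_a(z_a^\top u)^2$. Conditionally, these are i.i.d., are at most twice a squared standard normal, and have mean $1$ by \eqref{eq:sign}, unless they all vanish. Hence
\[
\E[\chi^q\mid\cF_{j-1}]\le\E[e^{q(\chi-1)}\mid\cF_{j-1}]\le e^{Cq^2/n}.
\]
The same estimate holds for $\chi=\|h_1\|^2$. Since $lq\le n$, iteration gives $\|S_j\|_{L^q}\le C$ for $1\le j\le l$. It also gives $\E[\|P_ju\|^{2q}\mid\cF_j]\le C^q$ for each fixed unit vector $u$. Summing over a basis, $\|P_j\|_F^2$ has conditional $L^q$ norm at most $Cn$.

For the operator norm we use the splitting argument of \citet{als}. Divide the columns of $P_j$ into at most $Cl$ blocks of at most $q$ columns each. A $\frac12$-net of size $5^q$ shows that the squared norm of each block has conditional $L^q$ norm at most $C$. The sum of these squared norms bounds $\|P_j\|^2$, which therefore has conditional $L^q$ norm at most $Cl$.

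Since $S_0\le L$, we have $\sum_{j\le l}\|S_{j-1}\|_{L^q}\le CL$. Now \eqref{eq:unroll} gives $\|A_l\|_{L^q}\le CLl/n$ and $\|K_l\|_{L^q}\le CL$. Finally, \eqref{eq:rec} and \eqref{eq:sign} give $\E[\tr A_l\mid\cF_{l-1}]=K_{l-1}$. So $K_l$ is a nonnegative submartingale, and Doob's $L^{p_0}$ inequality bounds its maximum.
\end{proof}

\subsection{Perturbed Angle Sequences}

This subsection is deterministic. Call a sequence $\alpha_0\in[0,\pi]$, $\alpha_1,\dots,\alpha_L\in[0,\pi/2]$ \emph{$\eps$-regular} if there are $\omega_0=1$ and $\omega_1,\dots,\omega_L\in[1-\eps,1+\eps]$ with
\begin{equation}\label{eq:reg}
\sin\alpha_l=\frac{\omega_l}{\omega_{l-1}}\sin\Phi(\alpha_{l-1}).
\end{equation}
Define
\[
T_{j,l}=\prod_{i=j}^{l-1}(1-\alpha_i/\pi),\qquad k_l[\alpha]=\sum_{j=1}^lT_{j,l}\cos\alpha_j .
\]
The sequence $\alpha^\circ$ started at $\alpha_0$ is $0$-regular, and $k_l[\alpha^\circ]=k_l$.

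\begin{lemma}\label{lem:angle}
There are an absolute $\eps_0>0$ and a function $r$, with $r(\eps)\to0$ as $\eps\to0$, such that the following hold for every $L$ and every $\eps$-regular sequence with $\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] $\alpha_l\le C/l$ for $l\ge1$, and $cl\le k_l[\alpha]\le l$ for $l\ge2$.
\item[(ii)] $|\alpha_l-\alpha_l^\circ|\le r(\eps)/l$ and $|k_l[\alpha]-k_l|\le r(\eps)\,l$ for $l\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\alpha_0=0$, all angles vanish and $k_l[\alpha]=l$. Otherwise all angles are positive.

The map $\Phi$ is increasing, and $\cos\Phi(\alpha)-\cos\alpha=(\sin\alpha-\alpha\cos\alpha)/\pi$. Hence $0<\Phi(\alpha)<\alpha$ on $(0,\pi/2]$, and $\Phi(\alpha)=\alpha-\alpha^2/(3\pi)+\bigO(\alpha^3)$. So the function
\[
\psi(\alpha)=\frac1{\sin\Phi(\alpha)}-\frac1{\sin\alpha},\qquad \psi(0)=\frac1{3\pi},
\]
is continuous and strictly positive on $[0,\pi/2]$. Equation \eqref{eq:reg} telescopes to
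\begin{equation}\label{eq:tele}
\frac{\omega_l}{\sin\alpha_l}=\frac1{\sin\Phi(\alpha_0)}+\sum_{j=1}^{l-1}\omega_j\psi(\alpha_j).
\end{equation}

(i) The right side of \eqref{eq:tele} is at least $cl$, so $\alpha_l\le C/l$. For $i\ge1$, the factors $1-\alpha_i/\pi$ are also at least $\frac12$. Therefore $T_{j,l}\ge c$ for $j>l/2$. For $j\ge2$ we have $\sin\alpha_j\le\frac{1+\eps}{1-\eps}\sin\Phi(\pi/2)$, so $\cos\alpha_j\ge c$ if $\eps_0$ is small. All terms of $k_l[\alpha]$ lie in $[0,1]$, and (i) follows.

(ii) Here $o(\cdot)$ refers to $\eps\to0$, uniformly over sequences. By \eqref{eq:reg}, induction and uniform continuity, $\alpha_l-\alpha_l^\circ=o(1)$ for each fixed $l$. Both angles are at most $C/l$, so this holds uniformly in $l$.

The right sides of \eqref{eq:tele} for $\alpha$ and $\alpha^\circ$ therefore differ by $o(l)$, and both are at least $cl$. Thus $\sin\alpha_l/\sin\alpha_l^\circ=1+o(1)$. Uniform continuity of $\alpha/\sin\alpha$ on $[0,\pi/2]$ gives $\alpha_l/\alpha_l^\circ=1+o(1)$, which proves the first claim. For the second,
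\[
|k_l[\alpha]-k_l|\le\sum_{j=1}^l\Big(|\alpha_j-\alpha_j^\circ|+\sum_{i=j}^{l-1}|\alpha_i-\alpha_i^\circ|\Big)\le2\sum_{i=1}^li\,|\alpha_i-\alpha_i^\circ|=o(l).\qedhere
\]
\end{proof}

\subsection{Trace and Frobenius Norm of the Backbone Kernel}

\begin{lemma}\label{lem:trace}
Let $0<\eps\le\eps_0$. Outside an event of probability $Ce^{-c\eps^2n/L}$, the angles of the network form an $\eps$-regular sequence, and
\[
\max_{0\le l\le L}|K_l-k_l[\alpha]|\le\eps L+D/n .
\]
\end{lemma}
\begin{proof}
It suffices to prove the claims for sufficiently small $\eps$, with $C\eps$ in place of $\eps$. We may assume $L/n\le\eps^2$, since otherwise the probability bound is trivial.

\emph{Norms and angles.} At layer $l$, let $u,u'$ be the unit vectors along $h_{l-1},h'_{l-1}$, and let $\kappa=\cos\Phi(\alpha_{l-1})$. For a standard Gaussian $z$, we have $2\E[\phi(z^\top u)\phi(z^\top u')]=\kappa$. So, if $\alpha_{l-1}>0$, the vector
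\[
\zeta(z)=\sqrt2\,\Big(\phi(z^\top u),\ \frac{\phi(z^\top u')-\kappa\,\phi(z^\top u)}{\sqrt{1-\kappa^2}}\Big)
\]
satisfies $\E\zeta\zeta^\top=I_2$.

Its coordinates are sub-Gaussian with an absolute constant. Indeed, $\kappa\ge0$ gives $|\phi(z^\top u')-\kappa\phi(z^\top u)|\le|z^\top(u'-\kappa u)|$. The ratio $\|u'-\kappa u\|^2/(1-\kappa^2)$ is a continuous function of $\alpha_{l-1}\in(0,\pi]$ with limit $1$ at $0$, so it is bounded. Define
\[
\Sigma_l=\frac1n\sum_a\zeta(z_a)\zeta(z_a)^\top,\qquad \chi_l=\frac2n\sum_a\phi(z_a^\top u)^2,\qquad \chi_l'=\frac2n\sum_a\phi(z_a^\top u')^2 .
\]
When one of these is undefined, set it to $I_2$ or $1$.

Apply Lemma~\ref{lem:mart} to $\chi_l-1$, $\chi'_l-1$ and the entries of $\Sigma_l-I_2$. Outside an event of the allowed probability, all their partial sums and sums of squares are at most $C\eps$ in absolute value. In particular each term is at most $\frac14$ in absolute value. A second-order expansion of the logarithm then shows that all partial products of $\chi_l$, of $\chi_l'$ and of $\det\Sigma_l$ are $1+\bigO(\eps)$.

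Since $\|h_l\|^2=\prod_{j\le l}\chi_j$, and likewise for $h_l'$, neither vector vanishes. Moreover $S_l=\cos\alpha_l+\bigO(\eps)$ for $l\ge1$. Computing the Gram determinant of $(h_l,h_l')$ gives
\[
\chi_l\chi_l'\sin^2\alpha_l=\sin^2\Phi(\alpha_{l-1})\,\det\Sigma_l .
\]
Hence the angles are $C\eps$-regular, with $\omega_l^2=\prod_{j\le l}\det\Sigma_j/(\chi_j\chi_j')$.

\emph{The trace.} By \eqref{eq:rec},
\[
\tr A_l=\frac2n\sum_ad_ad_a'\,(z_a^\top A_{l-1}z_a+S_{l-1}).
\]
The event $d_ad'_a=1$ is a sector of angle $\pi-\alpha_{l-1}$ in the plane of $u,u'$. Integrating in polar coordinates, conditionally on $\cF_{l-1}$, gives
\[
2\E[d_ad_a']=\tau_{l-1},\qquad 2\E[d_ad'_az_az_a^\top]=\tau_{l-1}I+\frac{\sin\alpha_{l-1}}\pi\,(u_+u_+^\top-u_-u_-^\top).
\]
Here $u_\pm$ are the unit vectors along $u\pm u'$, and the last term is absent if $u'=\pm u$. Therefore
\begin{equation}\label{eq:Krec}
K_l=\tau_{l-1}K_{l-1}+S_l+e_l+m_l,\qquad |e_l|\le\alpha_{l-1}\|A_{l-1}\|,
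\end{equation}
where $m_l=\tr A_l-\E[\tr A_l\mid\cF_{l-1}]$.

By Lemma~\ref{lem:mom} and Markov's inequality, outside an event of probability $2e^{-p_0}$,
\[
\max_lU_l\le C_1L\qquad\text{and}\qquad\sum_{l=1}^L\frac{\|A_l\|}l\le \frac{CL^2}n ,
\]
with $C_1$ absolute. Lemma~\ref{lem:angle}(i) and $A_0=0$ then give $\sum_l|e_l|\le CL^2/n\le C\eps L$.

Expanding $A_{l-1}$ in its singular vectors shows that the summands of $m_l$ have conditional sub-exponential norm at most $C(\|A_{l-1}\|_*+|S_{l-1}|)\le CU_{l-1}$. Apply Lemma~\ref{lem:mart} to $m_l1\{U_{l-1}\le C_1L\}$. Outside another event of the allowed probability, all partial sums of the $m_l$ are then $\bigO(\eps L)$.

Solving \eqref{eq:Krec} gives
\[
K_l=T_{0,l}S_0+\sum_{j=1}^lT_{j,l}(S_j+e_j+m_j).
\]
The weights $T_{j,l}$ are not adapted, but they lie in $[0,1]$ and increase with $j$. Summation by parts therefore bounds $|\sum_jT_{j,l}m_j|$ by twice the largest absolute partial sum. Since $|S_0|\le D/n$, the lemma follows.
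\end{proof}

\begin{lemma}\label{lem:frob}
We have
\[
\Big\|F_L-\frac2n\sum_{l=0}^{L-1}\tau_lK_l^2\Big\|_{L^2}\le C\,\frac{L^3}n\sqrt{\frac Ln}.
\]
\end{lemma}
\begin{proof}
Condition on $\cF_{l-1}$, and drop the index $l-1$ from $A,K,F,\tau$. Put $\xi_a=z_a^\top Az_a-\tr A$. By \eqref{eq:rec},
\begin{equation}\label{eq:Frec}
F_l=\frac4{n^2}\sum_{a\ne b}d_ad_b'(z_a^\top Az_b)^2+\frac4{n^2}\sum_ad_ad'_a(K+\xi_a)^2 .
\end{equation}
Applying \eqref{eq:sign} to $z_a$ and $z_b$ separately shows that the first term has mean $(1-1/n)F$. Its variance is at most $CF^2/n$, because only $\bigO(n^3)$ pairs of summands share an index.

Since $\|\xi_a\|_{L^4}\le C\sqrt F$, the second term has mean $\frac2n\tau K^2+\bigO\big((|K|\sqrt F+F)/n\big)$ and variance at most $C(K^4+F^2)/n^3$. Hence
\[
F_l-F_{l-1}-\frac2n\tau_{l-1}K_{l-1}^2=\tilde e_l+\tilde m_l ,
\]
where $\tilde m_l$ is a martingale difference. By Lemma~\ref{lem:mom} with $p=4$,
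\[
\|\tilde e_l\|_{L^2}\le\frac{CL^2}n\sqrt{\frac Ln},\qquad \E\tilde m_l^2\le\frac{CL^6}{n^3}.
\]
Sum over $l$, using the triangle inequality for the $\tilde e_l$ and orthogonality for the $\tilde m_l$.
\end{proof}

\subsection{From Pairs to Datasets}\label{app:assemble}

Write each input as $x=w_x\bar x$, with $w_x>0$ and $\|\bar x\|^2=D/n$. Rescaling a whole list does not change relative errors, so assume $\sum_{\cX}w_x^2=\sum_{\cX'}w_{x'}^2=1$. Inside $\av$, all quantities are evaluated at the normalized pair $(\bar x,\bar x')$, which has weight $w_x^2w_{x'}^2$. By homogeneity, for each of our kernels $M$,
\begin{equation}\label{eq:av}
\|M(\cX,\cX')\|_F^2=\av\|M\|_F^2,\qquad \|M(\cX,\cX')\|^2\le\av\|M\|^2 .
\end{equation}
The minimizer defining $\err_*$ keeps the diagonal of each block of $\Theta$. Thus
\begin{equation}\label{eq:star}
\err_*^2=\frac{\av\Qoff}{\av\Qoff+\av\Qon}.
\end{equation}
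We average over pairs and never take a union bound over them. This is why the sample size does not appear.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(b) By Lemma~\ref{lem:angle}(i), $cl\le k_l\le l$ for $l\ge2$. Also $0\le k_1\le1$, and $\frac12\le\tau_l^\circ\le1$ for $l\ge1$. For $L\ge3$ this gives $cL\le\Gamma\le CL$.

For the limit we rederive the known large-depth asymptotics \citep{hayou,xiao}, with the uniformity that we need. A pair at angle $0$ has $k_l=l$. For a pair at angle at least $\vartheta$, we have $1/\sin\Phi(\alpha_0^\circ)\le C/\vartheta=o(L)$. Then \eqref{eq:tele} and $\alpha_j^\circ\le C/j$ give
\[
1/\sin\alpha_l^\circ=l/(3\pi)+o(L).
\]
For each fixed $a>0$, it follows that $T_{j,l}=(j/l)^3+o(1)$ and $\cos\alpha_j^\circ=1-o(1)$, uniformly for $aL\le j\le l\le L$. The terms with $j<aL$ contribute at most $aL$ to $k_l$. Letting $a\to0$ gives $k_l=l/4+o(L)$, uniformly in $l$.

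In both cases $\sum_{l<L}\tau_l^\circ k_l^2=(\frac13+o(1))Lk_L^2$, uniformly over pairs. Hence $\Gamma=(\frac23+o(1))L$.

(a) Take $\eps=(L/n)^{1/4}$ in Lemmas~\ref{lem:trace} and~\ref{lem:angle}(ii). With probability $1-o(1)$, we have $\max_l|K_l-k_l|=o(L)$ and $\max_l|\tau_l-\tau_l^\circ|=o(1)$. On the complementary event, use Cauchy--Schwarz and $\|K_l\|_{L^4}\le CL$. Together with Lemma~\ref{lem:frob}, this gives
\[
\E|K_L^2-k_L^2|=o(L^2),\qquad \E\Big|F_L-\frac2n\sum_{l=1}^{L-1}\tau_l^\circ k_l^2\Big|=o(L^3/n),
\]
uniformly over normalized pairs.

Let $V=\av(k_L^2)$, which is of order $L^2$. Apply Lemmas~\ref{lem:Q} and~\ref{lem:mom}, use $O\to\infty$, and average over pairs. We obtain
\begin{gather*}
\E\big|\av\Qon-OV\big|=o(OL^2),\qquad \E\big|\av\Qoff-O^2\Gamma V/n\big|=o(O^2L^3/n),\\
\E\big|\|\Theta-\hT\otimes I_O\|_F^2-\av\Qoff\big|=o(O^2L^3/n).
\end{gather*}
By (b), $\Gamma V$ is of order $L^3$. So $\av\Qon=(1+o_P(1))OV$, while both $\av\Qoff$ and $\|\Theta-\hT\otimes I_O\|_F^2$ equal $(1+o_P(1))O^2\Gamma V/n$. The claim follows from \eqref{eq:star} and $\|\Theta\|_F^2=\av\Qoff+\av\Qon$.
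\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Use Lemma~\ref{lem:trace} with a small absolute $\eps$, and call a pair \emph{good} if its conclusion holds. Each pair is bad with probability at most $Ce^{-cn/L}$. By assumption, $D/n$ is at most a small multiple of $L$. Lemma~\ref{lem:angle}(i) therefore gives, for a good pair,
\begin{equation}\label{eq:good}
K_l\ge cL\qquad\text{whenever }\max\{2,L/2\}\le l\le L .
\end{equation}

(a) Let $p=2+\log(3/\delta)\le p_0$ and $t=\sqrt{L(O+p)/n}$. By Lemmas~\ref{lem:head} and~\ref{lem:mom}, each normalized pair has $\|Y\|_{L^p}\le CLt$ and $\|K\|_{L^p}\le CL$. Use the triangle inequality in $L^{p/2}$ and Markov's inequality. With probability at least $1-\delta$,
\[
\av\|Y\|^2\le CL^2t^2,\qquad \av K^2\le CL^2,\qquad \av1_{\mathrm{bad}}\le c_1 .
\]
The constant in the width assumption lets us make $c_1$ and $t$ smaller than any prescribed absolute constant. On this event,
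\[
\av K\ge cL(1-c_1)-\sqrt{c_1\av K^2}\ge c'L .
\]
Testing $K(\cX,\cX')$ against the unit vectors $(w_x)$ and $(w_{x'})$ gives $\|K\|_F\ge\|K\|\ge\av K$. By \eqref{eq:av} and the smallness of $t$,
\begin{equation}\label{eq:denom}
\|\Theta\|\ge cL,\qquad\|\hT\|\ge cL,\qquad\|\Theta\|_F\ge c\sqrt O\,L .
\end{equation}
Also by \eqref{eq:av}, $\Theta-\hT\otimes I_O$ has operator norm at most $CLt$ and Frobenius norm at most $C\sqrt O\,Lt$. Dividing proves (a).

(b) For $L\ge3$, at least $L/3$ indices $l\le L-1$ satisfy \eqref{eq:good}, and they have $\tau_l\ge\frac12$. By Lemma~\ref{lem:frob} and Chebyshev's inequality, each pair has $F_L\ge cL^3/n$ with probability at least $1-CL/n$. By Markov's inequality, such pairs carry at least half the weight with probability at least $1-\delta/3$. On that event $\av F_L\ge cL^3/n$.

Given the backbone, $\av\Qoff$ is a polynomial of degree at most $4$ in the head, with mean $O(O-1)\av F_L$. By anti-concentration, $\av\Qoff\ge c\delta^4O^2L^3/n$ outside a further event of probability $\delta/3$.

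Finally, $\E\av\Qon\le COL^2$, so $\av\Qon\le COL^2/\delta$ with probability at least $1-\delta/3$. Now \eqref{eq:star} gives $\err_*^2\ge c\delta^5\min\{1,OL/n\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:widths}]
Here $x=x'$, so each $A_l$ is positive semidefinite. By rotation invariance of the head, take $v=e_1$. Given the backbone, $\Theta-\hT I_O$ has $O(O-1)$ off-diagonal entries of second moment $F_L$. It has $O-1$ diagonal entries of second moment $4F_L$, and one that is zero. The ratio in the proposition is thus
\[
\frac{(O-1)(O+4)\,\E F_L}{O\,(\E K_L)^2}.
\]
From \eqref{eq:rec}, \eqref{eq:sign} and \eqref{eq:Frec} with $n=n_l$,
\begin{gather*}
\E[\tr A_l\mid\cF_{l-1}]=K_{l-1},\qquad \E[S_l\mid\cF_{l-1}]=\frac{n_l}{n_{l-1}}S_{l-1},\\
\E[F_l\mid\cF_{l-1}]=\Big(1+\frac3{n_l}\Big)F_{l-1}+\frac2{n_l}K_{l-1}^2 .
\end{gather*}
Hence $\E K_{l-1}=\rho_l\,\E K_L$, and
\[
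\E F_L=\sum_{l=1}^L\frac2{n_l}\,\E K_{l-1}^2\prod_{j=l+1}^{L}\Big(1+\frac3{n_j}\Big).
\]

It remains to compare $\E K_{l-1}^2$ with $(\E K_{l-1})^2$. Let $X$ be a nonnegative linear combination of $\tr A_j$ and $S_j$. Given $\cF_{j-1}$, we have $X=\sum_ad_aG(z_a)$, where $G$ is a positive semidefinite quadratic form plus a nonnegative constant. Such a $G$ satisfies $\E G^2\le3(\E G)^2$. So \eqref{eq:sign} gives
\[
\E[X^2\mid\cF_{j-1}]\le(1+5/n_j)\,\E[X\mid\cF_{j-1}]^2 .
\]
The conditional mean is again a nonnegative combination of $\tr A_{j-1}$ and $S_{j-1}$. By induction,
\[
1\le\frac{\E K_{l-1}^2}{(\E K_{l-1})^2}\le\prod_{j=1}^{l-1}\Big(1+\frac5{n_j}\Big),
\]
which completes the proof.
\end{proof}

\section{Spectral Comparison and Kernel Regression}\label{app:spec}

For a matrix $M$ with square blocks $M_{ij}$, $1\le i,j\le N$, let $\ptr M$ be the $N\times N$ matrix with entries $\tr M_{ij}$. This map preserves the semidefinite order. Let $M^\flat$ be the matrix with blocks $M_{ij}^\top$, which is symmetric if $M$ is. We write $\pm M\preceq M'$ for $-M'\preceq M\preceq M'$.

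\begin{proof}[Proof of Theorem~\ref{thm:loewner}]
Fix the backbone, and let $A\succeq0$ be the $Nn\times Nn$ matrix with blocks $A_{ij}=A(x_i,x_j)$. If $s=0$, then $A=0$ and the two kernels agree. So assume $s>0$.

The norm of a block matrix is at most the norm of the matrix of its block norms. Since $\|A_{ij}\|^2\le\|A_{ii}\|\|A_{jj}\|$, this gives
\[
\|A\|\le s\qquad\text{and}\qquad\|A^\flat\|\le s .
\]
Put $\bar K=\ptr A$, so that $0\preceq\bar K\preceq K$ and $\|\bar K\|\le ns$. With $\mathbf Z=I_N\otimes Z$,
\[
Y:=\Theta-K\otimes I_O=\mathbf ZA\mathbf Z^\top-\bar K\otimes I_O .
\]

\emph{Step 1: whitening.} Fix $\lambda\ge Os$. Let $u=s/\lambda\le1/O$, $R=(\bar K+\lambda I)^{-1/2}$ and $B=(R\otimes I_n)A(R\otimes I_n)$. Then $B^\flat=(R\otimes I_n)A^\flat(R\otimes I_n)$, so both $\|B\|$ and $\|B^\flat\|$ are at most $u$.

Next, $\ptr B=R\bar KR\preceq I$ and $B^2\preceq uB$. Also $\ptr((B^\flat)^2)=\ptr(B^2)$, because $\tr(B_{ik}^\top B_{kj}^\top)=\tr(B_{ik}B_{kj})$. For $M\in\{B,B^\flat\}$, the Gaussian matrix $X=\mathbf ZM$ therefore satisfies
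\[
\E XX^\top=\ptr(M^2)\otimes I_O\preceq uI,\qquad \E X^\top X=OM^2\preceq uI .
\]
By \eqref{eq:nck},
\begin{equation}\label{eq:first}
\|\mathbf ZB\|_{L^\ell}+\|\mathbf ZB^\flat\|_{L^\ell}\le C\sqrt{\ell u}.
\end{equation}

\emph{Step 2: decoupling.} Let $Z'$ be an independent copy of $Z$, and let $G=\mathbf ZB\mathbf Z'^\top$. Jensen's inequality and the change of variables $(Z\pm Z')/\sqrt2$ give
\[
\|\mathbf ZB\mathbf Z^\top-\E\mathbf ZB\mathbf Z^\top\|_{L^\ell}\le\|\mathbf ZB\mathbf Z^\top-\mathbf Z'B\mathbf Z'^\top\|_{L^\ell}\le2\|G\|_{L^\ell}.
\]
Given $Z'$, the matrix $G$ is Gaussian, with
\[
\E_ZG^\top G=O\,\mathbf Z'B^2\mathbf Z'^\top,\qquad \E_ZGG^\top=\ptr\big(\mathbf Z'(B^\flat)^2\mathbf Z'^\top\big)\otimes I_O .
\]
For the second identity, the $(i,j)$ block of each side is $\sum_k\tr(B_{ik}Z'^\top Z'B_{kj})\,I_O$.

These two matrices have norms at most $O\|\mathbf Z'B\|^2$ and $O\|\mathbf Z'B^\flat\|^2$. Applying \eqref{eq:nck} conditionally, and then \eqref{eq:first}, gives $\|G\|_{L^\ell}\le C\ell\sqrt{Ou}$. Apply Markov's inequality and undo the whitening. With probability at least $1-e^{-\ell}$,
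\begin{equation}\label{eq:lam}
\pm Y\preceq C\ell\sqrt{Os/\lambda}\;(\bar K+\lambda I)\otimes I_O .
\end{equation}

\emph{Step 3: all scales.} Apply \eqref{eq:lam} at $\lambda=4^jOs$ for $0\le j\le\lceil\log_4n\rceil$. These are at most $n$ values, so all the bounds hold with probability at least $1-\delta$.

After doubling $C$, \eqref{eq:lam} then holds for every $\lambda\ge Os$. Between grid points, this follows by rounding $\lambda$ down. Beyond the last grid point $\lambda_*$, it follows from $\bar K\preceq\lambda_*I$, which gives $\|Y\|\le2C\ell\sqrt{Os\lambda_*}$.

Given $\eps\in(0,1]$, take $\lambda=\eta/\eps^2$. If the constant in $\eta$ is large enough, we get
\[
\pm Y\preceq\tfrac\eps4(K+\lambda I)\otimes I_O .
\]
Compressing with $I_N\otimes v$ gives $\pm(\hT-K)\preceq\frac\eps4(K+\lambda I)$. In particular $K+\lambda I\preceq\frac43(\hT+\lambda I)$. Combining these three inequalities,
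\[
\pm(\Theta-\hT\otimes I_O)\preceq\eps\,(\hT+\lambda I)\otimes I_O ,
\]
which is \eqref{eq:loewner}.

\emph{ReLU networks.} In the normalization of Appendix~\ref{app:assemble}, $s=\sum_xw_x^2\|A(\bar x,\bar x)\|$. By Lemma~\ref{lem:mom}, $s\le CL^2/n$ with probability at least $1-e^{-p_0}\ge1-\delta/2$. By \eqref{eq:denom}, applied with $\delta/2$, we have $\lambda_{\max}(\hT)\ge cL$ with probability at least $1-\delta/2$. The bound on $\eta$ follows.
\end{proof}

In both corollaries we may assume $\eta>0$, since otherwise the kernels agree.

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Ordered eigenvalues are monotone in the semidefinite order, so $|\lambda_j-\hat\lambda_j|\le\eps\hat\lambda_j+\eta/\eps$. Take $\eps=\sqrt{\eta/\hat\lambda_j}$ if $\hat\lambda_j\ge\eta$, and $\eps=1$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:krr}]
Restrict the kernels to $x$ and $\cD$, and put $H=\hT\otimes I_O$ and $\Delta=\Theta-H$. With $\eps=\sqrt{\eta/\lambda_+}\le\frac14$, inequality \eqref{eq:loewner} reads
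\begin{equation}\label{eq:form}
\pm\Delta\preceq\eps(H+\lambda_+I).
\end{equation}
Let $H_\lambda=H_{\cD\cD}+\lambda I\succeq\lambda_+I$ and $\Theta_\lambda=\Theta_{\cD\cD}+\lambda I$. Since $H_{\cD\cD}+\lambda_+I\preceq2H_\lambda$, we have $\Theta_\lambda\succeq\frac12H_\lambda$.

Fix a unit vector $a\in\R^O$, and put
\[
b=H_\lambda^{-1}H_{\cD x}a,\qquad w=(a,-b),\qquad q=\Theta_\lambda^{-1}y,\qquad w'=(0,q).
\]
Using $\Delta_{\cD\cD}\,q=y-H_\lambda q$, we find $w^\top\Delta w'=a^\top(\mu(x)-\hat\mu(x))$. Moreover,
\[
w^\top Hw\le\hT(x,x)-b^\top H_\lambda b\le\hT(x,x)-\lambda_+\|b\|^2 ,
\]
so $w^\top(H+\lambda_+I)w\le\hT(x,x)+\lambda_+$. Similarly,
\[
w'^\top(H+\lambda_+I)w'\le2q^\top H_\lambda q\le4y^\top\Theta_\lambda^{-1}y\le8y^\top H_\lambda^{-1}y .
\]
By \eqref{eq:form}, $(w^\top\Delta w')^2$ is at most $\eps^2$ times the product of these two quadratic forms. Maximizing over $a$ proves the claim.
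\end{proof}

\section{The Pseudo-NTK after Cross-Entropy Training}\label{app:train}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Let $\Pi=I_O-vv^\top$. Adding the same number to all logits does not change the cross-entropy. Hence the loss and all its gradients depend on the head $W$ only through $\Pi W$, and $v^\top\nabla_W\mathcal L_t=0$.

(a) It follows that $v^\top W^{(t)}=a_tv^\top W^{(0)}$. It also follows that the backbone parameters, $\Pi W^{(t)}$ and their momenta obey a recursion that does not involve $v^\top W^{(0)}$. The orthogonal components $v^\top W^{(0)}$ and $\Pi W^{(0)}$ of a Gaussian head are independent. So $v^\top W^{(0)}$ is independent of $g_t$.

Let $W'$ be a copy of $W^{(0)}$ that is independent of everything else, and set
\[
\widetilde W=a_t\big(vv^\top W^{(0)}+\Pi W'\big).
\]
This matrix has i.i.d.\ $\mathcal N(0,a_t^2\nu)$ entries, is independent of $g_t$, and satisfies $v^\top\widetilde W=v^\top W^{(t)}$. For any head,
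\begin{equation}\label{eq:anyhead}
\Theta=W\Theta_gW^\top+SI_O,\qquad \hT=(v^\top W)\,\Theta_g\,(v^\top W)^\top+S .
\end{equation}
The two networks therefore have the same pNTK. Apply Theorem~\ref{thm:loewner} conditionally on $g_t$.

(b) Write $W=W_{L+1}$. Shrinking the component $vv^\top W$ preserves the loss, and it reduces the penalty unless that component is zero. So $v^\top W=0$ at a local minimizer, and \eqref{eq:anyhead} gives $\hT=S$.

Let $u_a$ be row $a$ of $W_L$, and let $w_a$ be column $a$ of $W$. Replacing them by $tu_a$ and $w_a/t$, with $t>0$, preserves the network function. Differentiating the penalty at $t=1$ gives $\|u_a\|=\|w_a\|$.

At the input $x$, put $\Delta=\Theta-\hT I_O=W\Theta_gW^\top$. The parameters $W_L$ alone give $\Theta_g\succeq\|h_{L-1}\|^2\Lambda_L$. Hence, by Cauchy--Schwarz,
\[
\tr\Delta\ge\sum_{a:\,h_{L,a}>0}\|h_{L-1}\|^2\|u_a\|^2\ge\sum_ah_{L,a}^2=\hT>0 .
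\]
Thus $\hT\le\sqrt O\,\|\Delta\|_F$, and
\[
\|\Theta\|_F\le\|\Delta\|_F+\sqrt O\,\hT\le(O+1)\|\Delta\|_F .\qedhere
\]
\end{proof}

\end{document}
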